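# A Sharp Bandwidth Threshold and a Cauchy Limit for the Integrated Local Linear Estimator of the Conditional Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the covariate bandwidth $h_1$ can be when the local linear regression (LLR) estimator of $F(y|x)$ is integrated over $x\in\mathbb R^d$. Whenever $nh_1^d\to\infty$ and the bias is negligible, the error of the integral is asymptotically the sum of a normal variable and an independent Cauchy variable. This happens although the regressands are bounded and the design density is bounded away from zero. The Cauchy scale is explicit and does not depend on the shape of the kernel. We deduce a necessary and sufficient condition for root-$n$ normality, and for an asymptotic linear representation that is uniform in $y$. The transition occurs when a window at the minimum of the design density holds about $\frac12\log n$ observations. Widening the sparsest windows removes the threshold.

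**Keywords:** Integrated Conditional Distribution, Small Bandwidth Asymptotics, Cauchy Limit, Uniform Asymptotic Linear Representation.

## 1 Introduction

This paper is about estimating integrals of a conditional distribution function. Let $Y$ be a scalar outcome, let $X$ be a covariate with support $\mathcal X\subset\mathbb R^d$, and write $F(y|x)=\mathbb P(Y\le y\mid X=x)$. For a finite signed measure $\nu$, the targets are

$$\Theta(y)=\int_{\mathcal X}F(y|x)\,dx,\qquad \theta=\int\Theta(y)\,\nu(dy).$$

The estimators $\hat\Theta$ and $\hat\theta$ replace $F$ by its *local linear regression* (LLR) estimator, with bandwidth $h_1$ in $x$ and $h_2$ in $y$.

Xie (2021, Corollary 3) treats $d=1$, with $\nu$ equal to Lebesgue measure on the bounded support of $Y$. There, $\hat\theta$ is shown to be root-$n$ normal if $\sqrt n h_1^2\to0$, $h_2=O(h_1)$ and $\sqrt n h_1/|\log h_1|\to\infty$. The first two conditions control the bias. The third requires many more than $\sqrt n\log n$ observations per kernel window. We ask how many are really needed, and what happens with fewer.

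The answer is easiest to state in that setting with $X$ uniform on $[0,1]$. Among bandwidths with $nh_1\to\infty$ that satisfy the bias conditions, root-$n$ normality holds if and only if

$$t_n:=2nh_1-\tfrac12\log n-2\log\log n\to+\infty .$$

If instead $t_n\to t\in\mathbb R$, then

$$\sqrt n(\hat\theta-\theta)\ \xrightarrow{d}\ \sqrt V\,\mathsf N+\Big(\frac{\pi e^{-t}}{16}\iint F(1-F)\,dx\,dy\Big)\mathsf C. \tag{1}$$

Here $V$ is the usual asymptotic variance. Throughout, $\mathsf N$ and $\mathsf C$ are independent standard normal and standard Cauchy variables. We prove the corresponding results for general design densities on arbitrary compact convex supports.

Plug-in estimators have a large literature. The standard argument linearizes a uniformly consistent first stage. This leads to $nh_1^{2d}/\log^2n\to\infty$ in Newey and McFadden (1994), and to $nh_1^d/\log n\to\infty$ for the trimmed local polynomial matching estimators of Heckman, Ichimura and Todd (1998). The small bandwidth theory of Cattaneo, Crump and Jansson (2014) and Cattaneo and Jansson (2018) finds extra variance or bias terms, but its limits are normal. Delyon and Portier (2016) and Holzmann and Meister (2024) construct other root-$n$ estimators of integrated regression functions, the latter from polynomial fits to a fixed number of nearest neighbors. Stable limits are known for inverse probability weighting when the population denominator approaches zero (Ma and Wang, 2020), which our assumptions exclude.

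The closest precursor is Seifert and Gasser (1996). They show that a local polynomial estimator with a compactly supported kernel has infinite unconditional variance at a point. Frölich (2004) reports related instability of local linear matching in simulations. To our knowledge, neither a limit law produced by this effect nor a necessary and sufficient bandwidth condition for the LLR plug-in estimator was previously available.

Our proofs cannot rely on uniform convergence of the first stage, because near the threshold the LLR estimator does not exist on the whole support. We study the integrated regression weights directly. The Cauchy term comes from windows that contain exactly $d+1$ observations lying close to a hyperplane.

Section 2 gives the setup. Section 3 derives the uniform asymptotic linear representation, and Section 4 the asymptotic distribution. Section 5 locates the threshold, and Section 6 shows how to remove it. Appendix A contains the proofs, which use the preliminary results in Appendix B.

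## 2 Model and Assumptions

The observations $(Y_i,X_i)$, $1\le i\le n$, are independent copies of $(Y,X)$. Let $Q=[-1,1]^d$. The *window* at $x$ is $x+h_1Q$, and $N(x)$ is the number of $X_i$ in it. Let $w$ and $k$ be kernels, and put $K(v)=\int_{-\infty}^vk$, $\boldsymbol r(u)=(1,u^\top)^\top$ and $U_i=(X_i-x)/h_1$. The LLR estimator is

$$\hat F(y|x)=\sum_{i=1}^n\ell_i(x)K\Big(\frac{y-Y_i}{h_2}\Big),$$

where, with $\boldsymbol e_0=(1,0,\dots,0)^\top$,

$$\ell_i(x)=\boldsymbol e_0^\top M(x)^{-1}\boldsymbol r(U_i)w(U_i),\qquad M(x)=\sum_{i=1}^n\boldsymbol r(U_i)\boldsymbol r(U_i)^\top w(U_i).$$

We allow $h_2=0$, in which case the regressand is $\mathbf 1\{Y_i\le y\}$.

For each $x$, almost surely, $M(x)$ is invertible exactly when $N(x)\ge d+1$. Where it is singular, we set $\ell(x)=0$ and let $\hat F(y|x)$ take arbitrary measurable values in $[0,1]$, possibly depending on the data. No result below depends on this choice.

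**Assumption X** (Covariates). *The set $\mathcal X$ is compact and convex with nonempty interior. The density $f_X$ is Lipschitz on $\mathcal X$, and $f_{\min}=\min_{\mathcal X}f_X>0$.*

**Assumption Y** (Outcome). *On $\mathbb R\times\mathcal X$, the function $F$ has continuous and bounded second derivatives.*

**Assumption K** (Kernels). *The kernel $w$ is a bounded density that vanishes outside $Q$. For some $c,\kappa>0$, it satisfies $w(u)\ge c(1-|u|_\infty)^\kappa$ on $Q$. The kernel $k$ is a compactly supported symmetric density.*

Define

$$\lambda=n(2h_1)^d,\qquad \varphi(t)=\frac{t^{d+1}e^{-t}}{(d+1)!},\qquad \rho_n=\int_{\mathcal X}\varphi(\lambda f_X(x))\,dx,\qquad s_n=n^{-1/2}+\rho_n .$$

Thus $\rho_n$ is the Poisson approximation, ignoring the boundary, to the expected volume of $\{x:N(x)=d+1\}$. For each $\eta>0$ the set $\{f_X\le(1+\eta)f_{\min}\}\cap\mathcal X$ has positive volume, so

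$$\log\rho_n=-(1+o(1))\lambda f_{\min}\quad\text{as }\lambda\to\infty. \tag{2}$$

**Assumption H** (Bandwidths). *We have $nh_1^d\to\infty$ and $h_1^2+h_2^2=o(s_n)$. If $d\ge4$, then also $h_1^{2-\eta}=O(s_n)$ for some $\eta\in(0,1)$.*

Assumption X allows edges and corners. Assumption K covers products of uniform, triangular, Epanechnikov, biweight and tricube kernels. In Assumption H, the expected window count may diverge arbitrarily slowly. Its other conditions make the bias and the boundary contribution negligible relative to $s_n$, which turns out to be the order of the error.

## 3 Uniform Asymptotic Linear Representation

Observation $i$ enters $\hat\Theta$ with the integrated weight $W_i$. We compare this with the inverse density weight $W_i^0$:

$$W_i=\int_{\mathcal X}\ell_i(x)\,dx,\qquad W_i^0=\frac1{nf_X(X_i)}.$$

The Euclidean norm is denoted by $|\cdot|$.

**Lemma 1.** *Under Assumptions X, K and H, $|W-W^0|=O_p(s_n)$. If $\sqrt n\rho_n\to0$, then $|W-W^0|=o_p(n^{-1/2})$.*

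Put $\tilde F(y|x)=\mathbb E[K((y-Y)/h_2)\mid X=x]$ and $\varepsilon_i(y)=K((y-Y_i)/h_2)-\tilde F(y|X_i)$.

**Theorem 1.** *Under Assumptions X, Y, K and H,*

$$\sup_{y\in\mathbb R}\Big|\hat\Theta(y)-\Theta(y)-\frac1n\sum_{i=1}^n\frac{\varepsilon_i(y)}{f_X(X_i)}\Big|=O_p(s_n). \tag{3}$$

*The left side is $o_p(n^{-1/2})$ if and only if $\sqrt n\rho_n\to0$.*

## 4 Asymptotic Distribution

We now identify the effect of the remainder in (3). Let $T=\nu([Y,\infty))$ and

$$V=\mathbb E\big[\operatorname{Var}(T\mid X)/f_X(X)^2\big].$$

The variance printed in Xie (2021, Corollary 3) omits the factor $f_X^{-2}$. The two expressions agree when $f_X\equiv1$.

To define the Cauchy scale, let $U_1,\dots,U_d$ be independent and uniform on $Q$, and let $\Pi$ be the hyperplane through them. Independently, draw $T_0,\dots,T_d$ independently from the law of $T$ given $X=x$. Let $L$ be the affine function on $\Pi$ with $L(U_j)=T_j$ for $1\le j\le d$. Set

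$$a(x)=\frac{\pi}{2^d}\,\mathbb E\Big[\operatorname{dist}(0,\Pi)\int_{\Pi\cap Q}|T_0-L(v)|\,dv\Big],\qquad \gamma_n=\int_{\mathcal X}a(x)\,\varphi(\lambda f_X(x))\,dx .$$

When $d=1$, $\Pi$ is a point and $dv$ is counting measure, so $a(x)=\frac\pi4\mathbb E|T_0-T_1|$. If, moreover, $\nu$ is Lebesgue measure on a bounded interval containing the support of $Y$, then $a(x)=\frac\pi2\int F(y|x)(1-F(y|x))\,dy$.

**Theorem 2.** *Suppose that Assumptions X, Y, K and H hold and that $\operatorname{Var}(T\mid X=x)>0$ on $\mathcal X$. Then $\gamma_n/\rho_n$ is bounded away from zero and infinity, and*

$$\sup_{u\in\mathbb R}\Big|\mathbb P(\hat\theta-\theta\le u)-\mathbb P\big(\sqrt{V/n}\,\mathsf N+\gamma_n\mathsf C\le u\big)\Big|\to0 .$$

Informally, take $d=1$ and a window with two observations. The fit is the line through them, whatever the kernel. Its slope is inversely proportional to their distance and therefore has a Cauchy tail. Averaging does not shrink Cauchy variables, so these windows contribute in proportion to the length of the set on which they occur. Windows with more observations have lighter tails. Windows with fewer are rarer by a factor of order $\lambda$.

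## 5 The Bandwidth Threshold

In this section we maintain Assumptions X, Y and K, the variance condition of Theorem 2, and $nh_1^d\to\infty$.

**Corollary 1.** *Suppose $n(h_1^4+h_2^4)\to0$, which forces $d\le3$. Then $\sqrt n(\hat\theta-\theta)$ has a normal limit if and only if $\sqrt n\rho_n\to0$, and the limit is then $N(0,V)$. It is bounded in probability if and only if $\sqrt n\rho_n$ is bounded.*

**Corollary 2.** *Let $h_2=O(h_1)$.*

1. *If $nh_1^4\to0$ and $\liminf\lambda f_{\min}/\log n>\frac12$, then $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V)$.*
2. *In any dimension, if $\lambda f_{\min}/\log n\to\beta<\min(\frac12,\frac2d)$, then $(\hat\theta-\theta)/\gamma_n\xrightarrow{d}\mathsf C$ and $\gamma_n=n^{-\beta+o(1)}$.*
3. *Let $X$ be uniform and $nh_1^4\to0$, and write $\lambda f_{\min}=\frac12\log n+(d+1)\log\log n+t_n$. Root-$n$ normality holds if and only if $t_n\to+\infty$. If $t_n\to t\in\mathbb R$, then*

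$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\sqrt V\,\mathsf N+\frac{e^{-t}\int_{\mathcal X}a(x)\,dx}{2^{d+1}(d+1)!}\,\mathsf C .$$

Part 3 contains (1). The constant $\frac12$ is the same for all $d\le3$, all convex supports and all kernels in Assumption K.

The threshold lies strictly below the one for existence of the first stage. Suppose $\lambda f_{\min}/\log n\to\beta\in(\frac12,1)$. Near a minimizer of $f_X$ there are $n^{1-o(1)}$ disjoint windows, each empty with probability at least $n^{-\beta'}$ for some $\beta'<1$. These events are negatively correlated, so some window is empty with probability tending to one. Nevertheless, for $d\le3$, $\hat\theta$ has its usual limit.

Below the threshold, an interval of length $O_p(n^{-1/2})$ around $\hat\theta$ has coverage tending to zero. The group method of Ibragimov and Müller (2010) remains valid on both sides.

**Corollary 3.** *Let $\hat\theta_1,\dots,\hat\theta_G$ be computed from a fixed number $G\ge2$ of disjoint samples of size $n$, with bandwidths satisfying Assumption H. For $\alpha\le0.08$, the two-sided Student interval of level $1-\alpha$ based on these $G$ numbers has asymptotic coverage at least $1-\alpha$.*

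## 6 Removing the Threshold

Seifert and Gasser (1996) proposed increasing the bandwidth where the design is sparse. We show that a simple version of their remedy removes the threshold. To cover every dimension, we allow any polynomial degree $p\ge1$.

Let $\boldsymbol r(u)$ now list the $J$ monomials of degree at most $p$, starting with the constant, and put $m=p(J+2)$. For LLR, $m=d+3$. At each $x$, use the smallest bandwidth $h'\in\{h_1,2h_1,4h_1,\dots\}$ for which $x+\frac12h'Q$ contains at least $m$ observations. Denote the resulting integrated estimators by $\hat\Theta^+$ and $\hat\theta^+$.

**Theorem 3.** *Suppose that Assumptions X, Y and K hold and that $F$ has continuous and bounded $x$-derivatives of order $p+1$. Let $nh_1^d\to\infty$ and $n(h_1^{2p+2}+h_2^4)\to0$. Then the left side of (3), with $\hat\Theta^+$ in place of $\hat\Theta$, is $o_p(n^{-1/2})$. In particular, $\sqrt n(\hat\theta^+-\theta)\xrightarrow{d}N(0,V)$.*

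Such bandwidths exist whenever $d<2p+2$, and no logarithmic factor is needed.

## A Proofs

Write $h=h_1$ and $\mathcal X^\circ=\{x:x+hQ\subset\mathcal X\}$. The constants $c,C>0$ do not depend on $n$ or $x$. By splitting into subsequences, we may assume that either $\lambda>\log^2n$ for all $n$, or $\lambda\le\log^2n$ for all $n$.

By Lemma B.1(i), $N(x)$ is binomial with mean between $c\lambda$ and $C\lambda$. Given $N(x)$, the rescaled points in the window are independent, with density at most $C$.

### Proof of Lemma 1

Take $m_0$ from Lemma B.3. We split the integral defining $W$ according to whether $N(x)\ge m_0$, $d+2\le N(x)<m_0$, or $N(x)=d+1$.

**Step 1: windows with at least $m_0$ points.** The binomial law satisfies $\mathbb E[N(x)^{-2};N(x)\ge1]\le C\lambda^{-2}$. Lemmas B.3(iii) and B.4 therefore show that this part of $W$ is within $o_p(n^{-1/2})$ of $W^0$.

Suppose $\lambda>\log^2n$. Take an $h/2$-net of $\mathcal X$ in the sup norm, with $O(n)$ points. Every window contains the half-size window at some net point. By Chernoff's bound, all windows hold at least $m_0$ observations with probability tending to one, and the lemma follows.

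From now on $\lambda\le\log^2n$, so that $h^d/s_n\le n^{-1/2}\log^2n$. By Chernoff's bound again, with probability tending to one no cube of side $4h$ holds more than $\log^3n$ observations.

**Step 2: the volume of sparse windows.** Let $q(x)=\mathbb P(N(x)=d+1)$. On $\mathcal X^\circ$ we have $\mathbb EN(x)=\lambda f_X(x)+O(\lambda h)$, and $\lambda h\to0$. The binomial formula gives, uniformly,

$$\begin{aligned}&q(x)=(1+o(1))\varphi(\lambda f_X(x))&&\text{on }\mathcal X^\circ,\\ &\mathbb P(N(x)\le d)\le Cq(x)/\lambda,\quad \mathbb P(N(x)<m_0)\le C\lambda^{m_0}q(x)&&\text{on }\mathcal X.\end{aligned} \tag{A.1}$$

We claim that

$$\int_{\mathcal X\setminus\mathcal X^\circ}\big\{q(x)+\varphi(\lambda f_X(x))\big\}\,dx=o(s_n). \tag{A.2}$$

Fix $\alpha<\alpha'<\frac12$. By Lemma B.1(iii), $\mathbb EN(x)\ge\alpha'\lambda f_{\min}$ outside a set of volume $O(h^2)$. Outside that set, (2) bounds the integrand by $C\rho_n^\alpha$. By Lemma B.1(ii), the integral is therefore $O(h^2+hs_n^\alpha)$.

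We also have $h^{2-\eta}=O(s_n)$ for some $\eta\in(0,1)$. This is assumed when $d\ge4$. When $d\le3$ it holds with $\eta=\frac14$, because $h^d\le n^{-1}\log^2n$. Choosing $\alpha>1-1/(2-\eta)$ proves (A.2). In particular, $\int_{\mathcal X}q=O(s_n)$.

**Step 3: windows with $d+2$ to $m_0-1$ points.** Partition $\mathbb R^d$ into cubes $B$ of side $h$. Let $W^B$ be the integral over $B\cap\mathcal X$ of $\ell(x)\mathbf 1\{d+2\le N(x)<m_0\}$. Each coordinate is nonzero in at most $C$ of these vectors, so $|\sum_BW^B|^2\le C\sum_B|W^B|^2$. With $\alpha\in(1,2)$ from Lemma B.3(ii), Hölder's inequality and (A.1) give

$$\mathbb E\Big|\sum_BW^B\Big|^\alpha\le C\sum_B\mathbb E|W^B|^\alpha\le Ch^{d(\alpha-1)}\lambda^{m_0}s_n=o(s_n^\alpha).$$

This part of $W$ is therefore $o_p(s_n)$.

**Step 4: windows with $d+1$ points.** Fix $R\in\{\mathcal X^\circ,\mathcal X\setminus\mathcal X^\circ\}$ and put $\rho_R=\int_Rq=O(s_n)$. For a set $I$ of $d+1$ indices, its *cell* is the set of $x\in R$ whose window contains exactly the observations in $I$. Let $b_I\le(2h)^d$ be the volume of the cell. We consider only sets with $b_I>0$. Define

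$$D_I=\big|\det(\boldsymbol r(U_i))_{i\in I}\big|,\qquad \zeta_I=b_I/D_I,\qquad W^I=\int_{\text{cell of }I}\ell(x)\,dx .$$

The determinant $D_I$ does not depend on $x$. The vector $W^I$ is supported on $I$, and $|W^I|\le C\zeta_I$ by Lemma B.3(i).

Let $\mathbb E_x$ denote expectation given $N(x)=d+1$. Under $\mathbb E_x$, let $I$ be the set in the window, and label its rescaled points $U_0,\dots,U_d$ in random order. They are independent of the observations outside the window. By Fubini's theorem, for bounded or nonnegative $G_I$,

$$\mathbb E\sum_IG_I=\int_Rq(x)\,\mathbb E_x[G_I/b_I]\,dx. \tag{A.3}$$

Dividing by the cell volume in this way is the clump-counting device of Aldous (1989).

Let $\Pi$ be the hyperplane through $U_1,\dots,U_d$, with unit normal $\omega$. Write $U_0=v+z\omega$ with $v\in\Pi$. Then $D_I=|z|D'$, where $D'$ is the function of $U_1,\dots,U_d$ defined before Lemma B.2.

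Put $\tau=n^{-1/4}$. We single out two kinds of exceptional sets.

- Call $I$ *degenerate* if $D_I<n^{-d-2}$, and let $\chi_I$ be the indicator that it is not. Since $D_I\ge|\det(\boldsymbol r(X_i))_{i\in I}|$, Lemma B.2 shows that the expected number of degenerate sets is $O(1/n)$.
- Call $I$ *crowded* if another set $I'$, with $b_{I'}>0$ and $D_{I'}\le\tau$, has the centroid of its points within sup-distance $6h$ of the centroid of the points of $I$.

Uniformly in $x$,

$$\mathbb E_x[\chi_I/D_I]\le C\log n,\qquad \mathbb E_x\big[\chi_I\mathbf 1\{D'\le\tau\text{ or }I\text{ is crowded}\}/D_I\big]=o(1). \tag{A.4}$$

The first bound follows from $\mathbb P_x(D_I\le\epsilon)\le C\epsilon$.

For the second, choose $\alpha<1$ with $(d+2)(1-\alpha)=1/20$. Then $\chi_I/D_I\le n^{1/20}D_I^{-\alpha}$. The indicator is at most $\tau^\alpha\big(D'^{-\alpha}+\sum_{I'}D_{I'}^{-\alpha}\big)$, where $I'\ne I$ runs over all sets of $d+1$ observations in $x+9hQ$. The rescaled outside observations have intensity at most $C\lambda$. Lemma B.2 therefore bounds the expectation by $Cn^{1/20}\tau^\alpha\lambda^{d+1}$, which tends to zero.

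By (A.3) and (A.4),

$$\sum_I\zeta_I=O_p(s_n\log n),\qquad \mathbb E\sum_{I\text{ crowded}}\chi_I\zeta_I=o(s_n). \tag{A.5}$$

**Step 5: the tail of $\zeta_I$.** Fix the outside observations, $U_1,\dots,U_d$ and $v$. The cell is then the intersection of a fixed set with the cube $x+h(v+z\omega)+hQ$. Its volume $b(z)$ satisfies

$$|b(z)-b(0)|\le C_1h^d|z|. \tag{A.6}$$

Put $t_0=\max(2C_1,2^d)h^d/\tau$, so that $t_0/s_n\le Cn^{-1/4}\log^2n$. Suppose $t\ge t_0$, $D'>\tau$ and $\zeta_I>t$. Then $b(z)>tD'|z|\ge2C_1h^d|z|$, and (A.6) yields

$$\tfrac12b(z)\le b(0)\le\tfrac32b(z),\qquad |z|\le\frac{2b(0)}{tD'}. \tag{A.7}$$

Hence $\int\mathbf 1\{\zeta_I>t\}\,b(z)^{-1}dz\le6/(tD')$. The density of $U_0$ is bounded, $v$ ranges over a bounded set, and $\mathbb E_x[1/D']\le C$. On the remaining event $\{D'\le\tau\}$, use $\mathbf 1\{\zeta_I>t\}/b_I\le1/(tD_I)$ and (A.4). We obtain, for $t\ge t_0$,

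$$\mathbb E_x\big[\chi_I\mathbf 1\{\zeta_I>t\}/b_I\big]\le C/t,\qquad \mathbb E\sum_I\chi_I\mathbf 1\{\zeta_I>t\}\le C\rho_R/t. \tag{A.8}$$

**Step 6: conclusion.** Fix $\delta>0$, and call $I$ *large* if $\zeta_I>\delta s_n$. With probability tending to one there are no degenerate sets. We divide the sets that are not large into three classes.

First consider those with $\zeta_I\le t_0$. By the last statement of Step 1, with probability tending to one each index lies in at most $(\log n)^{3d}$ sets. The sum of these $W^I$ then has squared norm at most $C(\log n)^{3d}t_0\sum_I\zeta_I$, which is $o_p(s_n^2)$ by (A.5).

Second, the crowded sets with $\zeta_I>t_0$ contribute $o_p(s_n)$, again by (A.5).

Third, the remaining sets are pairwise disjoint. Indeed, $\zeta_I>t_0$ implies $D_I\le\tau$, and overlapping sets have centroids within $4h$. Their vectors $W^I$ are thus orthogonal. Integrating (A.8) gives $\mathbb E\sum_I\chi_I\zeta_I^2\mathbf 1\{t_0<\zeta_I\le\delta s_n\}\le C\rho_R\delta s_n$.

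Altogether, for some random variable $\Delta_{n,\delta}$,

$$s_n^{-1}\Big|\sum_{I\text{ not large}}W^I\Big|\le\Delta_{n,\delta}+o_p(1),\qquad \mathbb E\Delta_{n,\delta}^2\le C\delta\rho_R/s_n. \tag{A.9}$$

By (A.8), a large set exists with probability at most $C\rho_R/(\delta s_n)+o(1)$. Taking $\delta$ large shows that $|\sum_IW^I|=O_p(s_n)$. If $\rho_R=o(s_n)$, taking $\delta=1$ shows that it is $o_p(s_n)$. By (A.1) and (A.2), the latter case always applies to $R=\mathcal X\setminus\mathcal X^\circ$, and it applies to $R=\mathcal X^\circ$ when $\sqrt n\rho_n\to0$. ∎

### Proof of Theorem 1

Where $M(x)$ is invertible, the weights reproduce affine functions. Since $\tilde F(y|x)=\int k(v)F(y-h_2v|x)\,dv$, Taylor's formula gives

$$\sup_y\Big|\sum_i\ell_i(x)\tilde F(y|X_i)-F(y|x)\Big|\le Ch^2\sum_i|\ell_i(x)|+Ch_2^2 .$$

By Lemma B.3, the integral of $\sum_i|\ell_i(x)|$ over $\{N(x)\ge d+2\}$ is $O_p(1)$. If $\lambda>\log^2n$, there are no other windows with probability tending to one.

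If $\lambda\le\log^2n$, the integral over $\{N(x)=d+1\}$ is $O_p(s_n\log n)$ by (A.5), and $h^2\log n\to0$. The set $\{N(x)\le d\}$ has volume $o_p(s_n)$ by (A.1). In both cases,

$$\sup_y\Big|\hat\Theta(y)-\Theta(y)-\sum_iW_i\varepsilon_i(y)\Big|=o_p(s_n). \tag{A.10}$$

For any vector $\tilde W$ determined by the covariates,

$$\mathbb E\Big[\sup_y\Big|\sum_i\tilde W_i\varepsilon_i(y)\Big|\ \Big|\ X_1,\dots,X_n\Big]\le4|\tilde W|. \tag{A.11}$$

To see this, note that smoothing by $k$ cannot increase the supremum, so we may take $h_2=0$. Symmetrization costs a factor of two. After ordering the $Y_i$, the supremum is bounded by the maximum of a Rademacher walk with step sizes $|\tilde W_i|$. Doob's inequality costs another factor of two.

Applying (A.11) to $W-W^0$ and using Lemma 1 proves (3) and the sufficiency of $\sqrt n\rho_n\to0$.

For necessity, take $\nu$ to be the standard normal law, for which the variance condition of Theorem 2 holds. A remainder of order $o_p(n^{-1/2})$ would make $\sqrt n(\hat\theta-\theta)$ asymptotically normal. By Theorem 2, whose proof does not use necessity, this forces $\sqrt n\rho_n\to0$. ∎

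### Proof of Theorem 2

Let $\varepsilon_i=\int\varepsilon_i(y)\,\nu(dy)$. Given the covariates, these variables are independent, centered and uniformly bounded.

The variable $T$ is a bounded function of $Y$ with at most countably many discontinuities, and $F$ is continuous. Hence the law of $T$ given $X=x$ is weakly continuous in $x$. Also $\partial_yF$ is bounded, so smoothing changes $T$ by $O(h_2)$ in conditional mean square. It follows that, whenever $x_n\to x$, the law of $\varepsilon_i$ given $X_i=x_n$ converges to that of $T-\mathbb E[T\mid X=x]$ given $X=x$.

By Cramer's rule, $|L|\le C/D'$ on bounded sets, and $1/D'$ is integrable. So $a$ is finite and continuous. It is positive because $T_0$ is nondegenerate and independent of $L$. This proves the claim about $\gamma_n/\rho_n$.

Pass to a subsequence along which $\sqrt{V/n}/s_n\to\sigma_0$ and $\gamma_n/s_n\to\gamma_0$. Then $\sigma_0+\gamma_0>0$. By Pólya's theorem, it suffices to show that for each fixed $t$,

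$$\mathbb E\,e^{it(\hat\theta-\theta)/s_n}\to e^{-\sigma_0^2t^2/2-\gamma_0|t|}. \tag{A.12}$$

If $\lambda>\log^2n$, then $\sqrt n\rho_n\to0$, and (A.12) follows from the sufficiency part of Theorem 1. So assume $\lambda\le\log^2n$. We use the notation of the proof of Lemma 1 with $R=\mathcal X^\circ$.

**Step 1: reduction to the large sets.** Put

$$\xi_I=\sum_{i\in I}W_i^I\varepsilon_i,\qquad S_\delta=s_n^{-1}\sum_{I\text{ large}}\xi_I .$$

By the proof of Lemma 1 and (A.9)–(A.11), the left side of (A.12) is within $O(\sqrt\delta)+o(1)$ of the characteristic function of $s_n^{-1}\sum_iW_i^0\varepsilon_i+S_\delta$.

The large sets are determined by the covariates and involve $O_p(1)$ indices. Deleting these indices from the first sum changes it by $o_p(1)$. Given the covariates, what remains is independent of $S_\delta$. By Lindeberg's theorem, its conditional characteristic function tends to $e^{-\sigma_0^2t^2/2}$ in probability. Therefore

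$$\mathbb E\,e^{it(\hat\theta-\theta)/s_n}=e^{-\sigma_0^2t^2/2}\,\mathbb E\,e^{itS_\delta}+O(\sqrt\delta)+o(1). \tag{A.13}$$

**Step 2: compound Poisson approximation.** Let $n'$ be an independent Poisson variable with mean $n$. Consider the first $n'$ terms of the same infinite sequence of observations, keeping $h$ and $s_n$ unchanged. The estimates (A.1)–(A.8) hold for this sample with the same proofs.

The points of $I$, and all windows centered in its cell, lie in the cube of side $4h$ around its centroid. So $S_\delta$ is the same for both samples unless such a cube, for a large set of one of the samples, contains one of the $|n-n'|$ unshared points.

Each sample has $O_p(1)$ such cubes. Each cube has probability $O(h^d)$ and, with probability tending to one, holds at most $\log^3n$ sample points. Given $n'$ and that sample as an unordered set, the unshared points are either fresh draws or a uniformly chosen subset of it. The conditional probability of a hit is thus $O_p(n^{-1/2}\log^3n)$. We may therefore compute $\mathbb Ee^{itS_\delta}$ in the Poisson sample.

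For each grid cube $B$ of side $h$, let $\eta_B$ be the sum of $t\xi_I/s_n$ over the large sets with centroid in $B$. It depends only on the observations with covariate in $B+2hQ$. Call two cubes neighbors if these enlargements meet. By (A.3) and (A.8),

$$\sum_B\mathbb P(\eta_B\ne0)\le\frac C\delta+o(1),\qquad \max_B\mathbb P(\eta_B\neq0)\le\frac{Ch^d}{\delta s_n}+\frac Cn\to0 .$$

Two large sets in equal or neighboring cubes are both crowded. By (A.5) and the bound on degenerate sets, the expected number of crowded large sets tends to zero. Lemma B.5 now gives

$$\mathbb Ee^{itS_\delta}=e^{\Psi_n}+o(1),\qquad \Psi_n=\mathbb E\sum_{I\text{ large}}\big(e^{it\xi_I/s_n}-1\big). \tag{A.14}$$

**Step 3: the exponent.** Apply (A.3), and discard the event $\{D'\le\tau\}$ by means of (A.4) and the bound on degenerate sets. This gives $\Psi_n=s_n^{-1}\int_{\mathcal X^\circ}q(x)\psi_n(x)\,dx+o(1)$, where

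$$\psi_n(x)=s_n\,\mathbb E_x\big[(e^{it\xi_I/s_n}-1)\,\mathbf 1\{\zeta_I>\delta s_n,\ D'>\tau\}/b_I\big].$$

Take any sequence $x_n$ in the interior of $\mathcal X^\circ$ with $x_n\to x$. Let $g_n$ be the density of each $U_j$ under $\mathbb E_{x_n}$. It converges uniformly to $2^{-d}\mathbf 1_Q$. Substituting $z=b(0)\sigma/s_n$ gives

$$\psi_n(x_n)=\mathbb E\bigg[\mathbf 1\{D'>\tau\}\int_\Pi\int_{\mathbb R}(e^{it\xi_I/s_n}-1)\,\mathbf 1\Big\{\frac{b(z)}{b(0)}>\delta D'|\sigma|\Big\}\frac{b(0)}{b(z)}\,g_n(v+z\omega)\,d\sigma\,dv\bigg].$$

Here the errors are averaged conditionally on the covariates, and the outer expectation is over $U_1,\dots,U_d$ and the outside observations.

By (A.7), points with $b(0)=0$ contribute nothing, and the integrand is bounded by $C\,\mathbf 1\{|v|\le C,\ |\sigma|\le2/(\delta D')\}$. This bound is integrable. We may thus pass to the limit for fixed $U_1,\dots,U_d$, $v$ and $\sigma$.

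Since $h^d/s_n\to0$, we have $z\to0$, and (A.6) gives $b(z)/b(0)\to1$. Points $v\notin Q$ eventually contribute nothing. If $v$ is interior to $Q$, then $b(0)>0$ almost surely, because the cell then contains a neighborhood of $x_n$.

Write the centroid of the cell as $x_n+h\bar u$. We claim that $\bar u\to0$ in probability. Fix $\eta\in(0,1)$, and suppose that $x_n+hu$ is in the cell and $|u|_\infty>\eta$. Then $(u+Q)\setminus Q$ lies in the rescaled support and contains no observation. It contains one of the finitely many cubes of a fixed grid of mesh $\eta/3$ in $3Q$. Each grid cube that lies in the rescaled support and outside $Q$ is empty with probability at most $e^{-c\lambda\eta^d}\to0$. The claim follows.

Let $L$ interpolate $\varepsilon_1,\dots,\varepsilon_d$ on $\Pi$, and extend it to be constant in the direction $\omega$. On the cell, the LLR fit to the errors is the affine interpolant

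$$u\mapsto L(u)+(\varepsilon_0-L(v))\,\omega^\top(u-U_1)/z .$$

Consequently,

$$\frac{\xi_I}{s_n}=\frac{b(z)}{b(0)}\cdot\frac{(\varepsilon_0-L(v))\,\omega^\top(\bar u-U_1)}{\sigma}+\frac{b(z)L(\bar u)}{s_n}.$$

The last term tends to zero. A common shift of the errors does not change $\varepsilon_0-L(v)$. So, in the notation of Section 4, $\xi_I/s_n$ converges in law to $\Lambda/\sigma$, where $\Lambda=-(T_0-L(v))\,\omega^\top U_1$. Note that $|\Lambda|=\operatorname{dist}(0,\Pi)\,|T_0-L(v)|\le C/D'$.

The limiting range of $\sigma$ is symmetric, so the imaginary part cancels:

$$\psi_n(x_n)\to-2^{-d}\,\mathbb E\int_{\Pi\cap Q}\int_{|\sigma|<1/(\delta D')}\big(1-\cos(t\Lambda/\sigma)\big)\,d\sigma\,dv .$$

The inner integral over all of $\mathbb R$ equals $\pi|t\Lambda|$. The omitted part is at most $t^2\Lambda^2\delta D'\le Ct^2\delta/D'$. The limit is therefore $-|t|a(x)+O(\delta)$, with a constant that does not depend on $x$.

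Since the sequence $x_n$ was arbitrary and $a$ is continuous, $\limsup_n\sup_x\big|\psi_n(x)+|t|a(x)\big|=O(\delta)$, where $x$ ranges over the interior of $\mathcal X^\circ$. By (A.1) and (A.2),

$$\Psi_n=-|t|\gamma_n/s_n+O(\delta)+o(1).$$

Insert this in (A.14) and (A.13). Letting $n\to\infty$ and then $\delta\to0$ proves (A.12). ∎

### Proof of Corollary 1

Assumption H holds, so Theorem 2 applies. Along a subsequence with $\sqrt n\gamma_n\to\gamma<\infty$, the limit is $\sqrt V\mathsf N+\gamma\mathsf C$, which is normal only if $\gamma=0$. Along a subsequence with $\sqrt n\gamma_n\to\infty$, we have $\sqrt n|\hat\theta-\theta|\to\infty$ in probability. Finally, $\gamma_n$ and $\rho_n$ have the same order. ∎

### Proof of Corollary 2

Part 1 follows from (2) and Corollary 1.

In part 2, $\rho_n=n^{-\beta+o(1)}$ and $h=n^{-1/d+o(1)}$. So Assumption H holds and $\sqrt n\gamma_n\to\infty$, and Theorem 2 gives the claim.

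In part 3, if $t_n\to t$, then $\sqrt n\,\varphi(\lambda f_{\min})\to e^{-t}/(2^{d+1}(d+1)!)$. Since $\varphi$ decreases on $[d+1,\infty)$, it also follows that $\sqrt n\rho_n\to0$ exactly when $t_n\to+\infty$. ∎

### Proof of Corollary 3

We use the theorem of Bakirov and Székely (2006), stated as Theorem 1 in Ibragimov and Müller (2010). It says that, for independent centered normal observations with arbitrary variances, the two-sided Student test of nominal level $\alpha\le0.083$ rejects with probability at most $\alpha$.

Along subsequences, the variables $(\hat\theta_g-\theta)/s_n$ converge jointly to independent copies of $\sigma_0\mathsf N+\gamma_0\mathsf C$. This law has a density. It is a scale mixture of centered normal laws, because the Cauchy law is one. Condition on the scales and apply the continuous mapping theorem. ∎

### Proof of Theorem 3

The inequality of Carbery and Wright (2001), together with equivalence of norms on polynomials, gives

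$$\operatorname{vol}\{u\in Q:|e^\top\boldsymbol r(u)|\le\epsilon\}\le C\epsilon^{1/p}\quad\text{for all unit vectors }e\in\mathbb R^J.$$

Take $m$ independent points with bounded densities on $\frac12Q$, and let $\mu$ be the least eigenvalue of $\sum_i\boldsymbol r(U_i)\boldsymbol r(U_i)^\top$. If $\mu\le\epsilon^2$, some $e$ in a fixed $\epsilon$-net of the unit sphere has $|e^\top\boldsymbol r(U_i)|\le C\epsilon$ for all $i$. Hence

$$\mathbb P(\mu\le\epsilon^2)\le C\epsilon^{m/p-(J-1)}=C\epsilon^3,$$

and so $\mathbb E\mu^{-5/4}\le C$.

Let $\ell^{(j)}$ be the weights at bandwidth $2^jh$, and put $\lambda_j=2^{jd}\lambda$. Let $E_j(x)$ be the event that $x+2^{j-1}hQ$ holds at least $m$ points. Only levels with $2^jh\le4\operatorname{diam}\mathcal X$ are used. The kernel $w$ is bounded below on $\frac12Q$. The grouping argument in the proof of Lemma B.3(iii), followed by the binomial inverse moment bound, therefore gives

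$$\mathbb E\big[(\lambda_j|\ell^{(j)}(x)|^2)^{5/4};\,E_j(x)\big]\le C. \tag{A.15}$$

By Lemma B.4, the integrated weights from level $0$ are within $o_p(n^{-1/2})$ of $W^0$.

Level $j\ge1$ is used on $E_j(x)\setminus E_{j-1}(x)$, which has probability at most $Ce^{-c\lambda_j}$. By (A.15), Hölder's inequality and (B.2), its integrated weight vector has mean squared norm at most $Cn^{-1}e^{-c\lambda_j}$. Summing over $j$ shows that the total weight vector is within $o_p(n^{-1/2})$ of $W^0$.

At level $j$, the bias due to smoothing in $x$ is at most $C(2^jh)^{p+1}N_j(x)^{1/2}|\ell^{(j)}(x)|$, uniformly in $y$, where $N_j(x)$ is the window count. All moments of $N_j(x)/\lambda_j$ are bounded. The same estimates thus bound the expected integrated bias by

$$Ch^{p+1}\Big(1+\sum_{j\ge1}2^{j(p+1)}e^{-c\lambda_j}\Big)+Ch_2^2=o(n^{-1/2}).$$

Now apply (A.11) and Lindeberg's theorem. ∎

## B Preliminary Results

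**Lemma B.1.** *Under Assumption X:*

*(i) $\operatorname{vol}((x+hQ)\cap\mathcal X)\ge ch^d$ for $x\in\mathcal X$ and $0<h\le4\operatorname{diam}\mathcal X$.*

*(ii) $\operatorname{vol}(\mathcal X\setminus\mathcal X^\circ)=O(h)$.*

*(iii) For $\alpha<\frac12$, the set of $x\in\mathcal X$ with $\operatorname{vol}((x+hQ)\cap\mathcal X)<\alpha(2h)^d$ has volume $O(h^2)$.*

*Proof.* For (i), the set contains $x+t(\mathcal X-x)$ with $t=\min(1,h/\operatorname{diam}\mathcal X)$.

Let $\mathcal X$ contain the ball with center $x_0$ and radius $r_0$. Then $\mathcal X^\circ\supset x_0+(1-h\sqrt d/r_0)(\mathcal X-x_0)$, which gives (ii).

For (iii), fix a nonzero $u\in Q$. If $x\in\mathcal X$ and both points $x\pm hu$ lie outside $\mathcal X$, the chord through $x$ in direction $u$ has length at most $2h\sqrt d$. Chord length is concave on the projection of $\mathcal X$ along $u$, and it is at least $2r_0$ at the projection of $x_0$. It therefore exceeds $2h\sqrt d$ on the copy of the projection shrunk about that point by the factor $1-2h\sqrt d/r_0$.

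The short chords thus project onto a set of $(d-1)$-volume $O(h)$, and they fill a volume $O(h^2)$, uniformly in $u$. For each $x$ in the set described in (iii), both points $x\pm hu$ lie outside $\mathcal X$ for a fraction at least $1-2\alpha$ of all $u\in Q$. Fubini's theorem completes the proof. ∎

For an ordered set $I$ of $d+1$ points, the *$j$th height* is the distance from point $j+1$ to the affine hull of the first $j$ points. The determinant $D_I$ is the product of the $d$ heights. Let $D'$ be the product of the first $d-1$ heights, with $D'=1$ if $d=1$. It depends only on the first $d$ points.

**Lemma B.2.** *For independent points with bounded densities on a bounded set, $\mathbb E[1/D']\le C$ and $\mathbb P(D_I\le\epsilon)\le C\epsilon$. Moreover, for $0<\alpha<1$ and $I\ne I'$,*

$$\mathbb E(D_ID')^{-\alpha}+\mathbb E(D_ID_{I'})^{-\alpha}\le C_\alpha .$$

*Proof.* Given the earlier points, the $j$th height is at most $\epsilon$ with probability at most $C\epsilon^{d-j+1}$. So the first $d-1$ heights have bounded conditional inverse moments of every order below two, and the last height has them of every order below one. Integrating out the points in reverse order proves the claims that involve only $I$.

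For the pair $I,I'$, list the common points first. There are at most $d$ of them, so only heights with $j\le d-1$ receive the exponent $2\alpha$. The same integration applies. ∎

**Lemma B.3.** *Let $\ell$ be the LLR weight vector computed from $m$ independent points with bounded densities on $Q$. Under Assumption K, there are $\alpha\in(1,2)$ and $m_0\ge d+2$ such that:*

*(i) if $m=d+1$, then $|\ell|\le C/D_I$;*

*(ii) if $m\ge d+2$, then $\mathbb E|\ell|^\alpha\le C_m$;*

*(iii) if $m\ge m_0$, then $\mathbb E(m|\ell|^2)^2\le C$.*

*Proof.* When $m=d+1$, $\ell$ is the vector $\ell^I$ of barycentric coordinates of the origin. Part (i) is then Cramer's rule.

In general, let $\mu(M)$ be the least eigenvalue of $M$. For every set $I$ of $d+1$ points,

$$|\ell|^2\le\frac{\sup w}{\mu(M)},\qquad \mu(M)\ge cD_I^2\min_{i\in I}w(U_i). \tag{B.1}$$

For (ii), let $t$ be large and suppose $|\ell|>t$. If $w(U_i)\ge t^{-1/2}$ for all $i$, then (B.1) gives $D_I\le Ct^{-3/4}$ for every $I$. There are at least two sets $I$, so Lemma B.2 with exponent $3/4$ bounds the probability of this case by $Ct^{-9/8}$.

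Otherwise, some $U_j$ lies within $Ct^{-1/(2\kappa)}$ of $\partial Q$. By Cramer's rule and the Cauchy–Binet formula, $\ell$ is the convex combination of the vectors $\ell^I$ with coefficients proportional to $D_I^2\prod_{i\in I}w(U_i)$. This is Jacobi's identity; see Ben-Tal and Teboulle (1990). Hence $|\ell^I|>t$ for some $I$.

The coordinates of $\ell^I$ sum to one, so at least two of them exceed $ct$ in absolute value. One of these has an index $i\ne j$. Then $U_i$ lies within $C/t$ of the hyperplane through the other points of $I$. Given all points except $U_i$, this has probability at most $C/t$. A union bound over $I$, $i$ and $j$ yields

$$\mathbb P(|\ell|>t)\le C_m\big(t^{-9/8}+t^{-1-1/(2\kappa)}\big),$$

which proves (ii).

For (iii), Lemma B.2 and Assumption K give $\mathbb P(D_I^2\min_Iw\le\epsilon)\le C\epsilon^\eta$ for some $\eta>0$. Choose $m_0$ large enough to contain more than $2/\eta$ disjoint sets $I$. By independence and (B.1), $\mathbb E\mu(M)^{-2}\le C$ when $m=m_0$. For larger $m$, form $\lfloor m/m_0\rfloor$ disjoint groups of size $m_0$. Superadditivity of $\mu$ and Jensen's inequality give $\mathbb E(\mu(M)/m)^{-2}\le C$. ∎

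**Lemma B.4.** *Suppose that Assumptions X and K hold, $h\to0$ and $\lambda\to\infty$. Let $\ell$ be the local polynomial weights of any fixed degree. Let $E(x)$ be events on which $M(x)$ is almost surely invertible, with $\mathbb P(E(x))\to1$ for each $x$. If $\sup_{n,x}\mathbb E[(\lambda|\ell(x)|^2)^\alpha;E(x)]<\infty$ for some $\alpha>1$, then*

$$\mathbb E\Big|\int_{\mathcal X}\ell(x)\mathbf 1_{E(x)}\,dx-W^0\Big|^2=o(1/n).$$

*Proof.* If $g_i(x)$ vanishes unless $X_i$ is in the window at $x$, the Cauchy–Schwarz inequality in each coordinate gives

$$\Big|\int_{\mathcal X}g(x)\,dx\Big|^2\le\frac\lambda n\int_{\mathcal X}|g(x)|^2dx. \tag{B.2}$$

Let $\Omega=\int\boldsymbol r\boldsymbol r^\top w$ and $w^*=\boldsymbol e_0^\top\Omega^{-1}\boldsymbol rw$, so that $\int w^*=1$. Put $\ell_i^0(x)=w^*(U_i)/(nh^df_X(x))$.

For each interior $x$, $M(x)/(nh^d)\to f_X(x)\Omega$ in probability. Hence $\lambda|\ell(x)\mathbf 1_{E(x)}-\ell^0(x)|^2\to0$ in probability. This variable has a bounded $\alpha$th moment, uniformly in $n$ and $x$. Its expectation therefore tends to zero boundedly, and (B.2) allows us to replace $\ell\mathbf 1_E$ by $\ell^0$.

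Finally, $n\int_{\mathcal X}\ell_i^0(x)\,dx$ is a uniformly bounded function of $X_i$. It converges to $1/f_X(X_i)$ whenever $X_i$ is interior to $\mathcal X$. Dominated convergence finishes the proof. ∎

The last lemma is a characteristic function version of the local dependence bound of Arratia, Goldstein and Gordon (1989).

**Lemma B.5.** *Let $\eta_1,\dots,\eta_m$ be real random variables, and put $p_j=\mathbb P(\eta_j\neq0)$. Let $\sim$ be a symmetric, reflexive relation such that each $\eta_j$ is independent of the family $\{\eta_l:l\not\sim j\}$. Then*

$$\Big|\mathbb Ee^{i\sum_j\eta_j}-e^{\sum_j\mathbb E(e^{i\eta_j}-1)}\Big|\le4\sum_{j\sim l}p_jp_l+4\sum_{j\sim l,\ j\ne l}\mathbb P(\eta_j\ne0,\eta_l\ne0).$$

*Proof.* Put $z_j=e^{i\eta_j}-1$ and $S_j=\sum_{l\le j}\eta_l$. Let $S'$ be $S_{j-1}$ with the neighbors of $j$ removed, and put $\Delta=e^{iS_{j-1}}-e^{iS'}$. Since $S'$ is independent of $z_j$,

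$$\mathbb Ee^{iS_j}-(1+\mathbb Ez_j)\,\mathbb Ee^{iS_{j-1}}=\mathbb E[\Delta z_j]-\mathbb E\Delta\,\mathbb Ez_j .$$

The modulus of the right side is at most $4\sum_{l<j,\,l\sim j}\{\mathbb P(\eta_j\ne0,\eta_l\ne0)+p_jp_l\}$. Also $|1+\mathbb Ez_j-e^{\mathbb Ez_j}|\le2p_j^2$, because $\operatorname{Re}\mathbb Ez_j\le0$. All factors have modulus at most one, so these errors add. ∎

## References

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* 17.

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences* 139.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications* 139.

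Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* 30.

Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* 86.

Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli* 22.

Frölich, M. (2004). Finite-sample properties of propensity-score matching and weighting estimators. *Review of Economics and Statistics* 86.

Heckman, J. J., Ichimura, H. and Todd, P. (1998). Matching as an econometric evaluation estimator. *Review of Economic Studies* 65.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv preprint.

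Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, vol. 4. Elsevier.

Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *Journal of the American Statistical Association* 91.

Xie, H. (2021). Uniform convergence results for the local linear regression estimation of the conditional distribution. arXiv:2112.08546 (version of June 2023).
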